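# The Complexity of Learning Kernels from Exponentially Large Families

Claude

*Autonomous unpublished manuscript*

## Abstract

$L_2$ regularization of kernel weights has been observed to help most when the base kernels are numerous. Natural families, such as all products of given kernels or one kernel per subsequence, are exponentially large. We determine the complexity of learning a kernel from such families in ridge regression, for *every* convex permutation-invariant regularizer. The answer is given by one function $R$ of the regularizer, which we call its selectivity. We give a randomized algorithm that solves the problem to any relative accuracy in time polynomial in $R$ and in the description of the family, with no assumption on the data. Under the non-uniform exponential time hypothesis, a power of $R$ is necessary for each regularizer. In particular, $L_q$ regularization takes polynomial time for every real $q>1$, the exponent must grow like $1/(q-1)$, and $L_1$ is NP-hard. The same function measures the advantage of a learned kernel over the best fixed one. Consequently, a regularizer is tractable exactly when that advantage is at most polynomial.

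## 1 Introduction

A kernel learning algorithm receives $p$ base kernels and chooses a non-negative combination of them together with a predictor (Lanckriet et al., 2004). Cortes, Mohri and Rostamizadeh (2009) proposed constraining the weights in the $L_2$ norm. In their experiments this brought no significant gain with three kernels, and a clear gain with thousands of bigram kernels. Later work treated $L_q$ constraints (Kloft et al., 2011) and showed that the statistical cost of the base kernels can be as small as $\log p$ (Cortes et al., 2010). These findings suggest using far more kernels, for instance one for every gappy $n$-gram. The sum of such a family is computed by dynamic programming. The question is whether its weights can also be learned efficiently.

Several partial answers are known. Bach (2008) uses a hierarchical norm, at a cost polynomial in the number of kernels that become active. Afkanpour et al. (2013) sample kernels within mirror descent, and their number of iterations depends on the size of the gradient summed over all kernels. The tensor kernels of Salzo et al. (2018) handle $L_q$ when $q/(q-1)$ is an integer, which includes $L_2$. Celentano et al. (2021) analyze random features for non-Euclidean norms under distributional conditions on the features, and give a hardness result for $\ell_1$. Row sampling reduces the number of terms in $\ell_r$ norms and block norms (Bourgain et al., 1989; Cohen & Peng, 2015; Manoj & Ovsiankin, 2025), starting from an explicit list of the terms.

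This paper gives a complete classification. We consider all families generated by weighted automata on strings or trees of bounded size, and all convex permutation-invariant regularizers. To each regularizer we attach its selectivity $R(t)$ and prove three results.

* The kernel can be learned in time polynomial in $R$ and the input size (Theorem 1). The time depends on the ridge parameter and on the scale of the kernels only through their bit length.
* For each regularizer, a power of $R$ is necessary under the exponential time hypothesis (Theorem 3).
* Up to polynomial factors, $R$ is also the squared norm that the best fixed kernel needs, in the worst case, to reproduce the hypotheses of the learned one (Theorem 4).

The main tool replaces the family by a short list of its members, with multiplicities. One list serves all label vectors and all regularizers of bounded selectivity. It is built along the dynamic program, which requires a notion of approximation that both survives products and controls arbitrary symmetric norms.

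The construction draws on random halving and merge-and-reduce (Chazelle, 2000), the peeling of $\ell_\infty$ coresets (Varadarajan & Xiao, 2012), volumetric spanners (Hazan & Karnin, 2016; Bhaskara et al., 2023), and the analysis of symmetric norms by level sets (Błasiok et al., 2017). Compression after each factor of a product was used for Euclidean sketches by Ahle et al. (2020) and for total variation distances by Feng et al. (2024). Selectivity is a finite analogue of the Boyd indices of a symmetric space, and Theorem 4 is in the spirit of Pisier's (1979) interpolation theorem for lattices.

Sections 2 and 3 define the problem and state the algorithmic result, which Section 4 proves. Section 5 gives the lower bounds and Section 6 the comparison with fixed kernels. Three technical proofs are in the appendix.

## 2 Optimization Problem

Let $x_1,\dots,x_m$ be the training points and $\mathbf y\in\mathbb R^m\setminus\{0\}$ their labels. The base kernels $K_w$ are positive definite symmetric and indexed by a set $W$ of size $p\ge2$. Their Gram matrices are $\mathbf K_w$. We write $b=1+\log_2p$ and $K_\mu=\sum_w\mu_wK_w$.

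A *regularizer* is a compact convex set $\mathcal M\subset\mathbb R_+^W$, other than $\{0\}$, that is invariant under permutations of the coordinates. For $\lambda>0$, the problem is
$$
\mathrm{OPT}=\min_{\mu\in\mathcal M}F(\mu),\qquad F(\mu)=\max_\alpha\ 2\alpha^\top\mathbf y-\alpha^\top(\mathbf K_\mu+\lambda\mathbf I)\alpha=\mathbf y^\top(\mathbf K_\mu+\lambda \mathbf I)^{-1}\mathbf y .
$$
Since $F$ is non-increasing in each weight, we may assume that $0\le\mu'\le\mu\in\mathcal M$ implies $\mu'\in\mathcal M$. We denote by $h_\mu$ the ridge regression hypothesis for the kernel $K_\mu$. Define
$$
v_w(\alpha)=\alpha^\top\mathbf K_w\alpha,\qquad \|v\|_{\mathcal M}=\max_{\mu\in\mathcal M}\sum_w\mu_w|v_w|,\qquad Q(\alpha)=\lambda\alpha^\top\alpha+\|v(\alpha)\|_{\mathcal M},
$$
and $\kappa(x)=\max_{\mu\in\mathcal M}K_\mu(x,x)$. The function $\|v(\cdot)\|_{\mathcal M}^{1/2}$ is a seminorm and $Q^{1/2}$ is a norm. By the minimax theorem,
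$$
\mathrm{OPT}=\max_\alpha\ 2\alpha^\top\mathbf y-Q(\alpha)=\max_{\alpha\ne0}\frac{(\alpha^\top\mathbf y)^2}{Q(\alpha)}. \tag{1}
$$

### 2.1 Selectivity

Let $\varphi(k)$ be the largest total weight that an element of $\mathcal M$ can place on $k$ kernels.

**Definition 1.** *For $t\ge1$, the* selectivity *$R(t)$ of $\mathcal M$ is the largest ratio $k'/k$ of powers of two $1\le k\le k'\le p$ such that $\varphi(k')\le t\,\varphi(k)$.*

Thus a fraction $1/R(t)$ of some pool of kernels can receive a fraction $1/t$ of the weight available to the whole pool. In the following examples $q'=q/(q-1)$, and the last column is accurate within a factor of two.

| Constraint | $\varphi(k)$ | $R(t)$ |
|---|---|---|
| $\lVert\mu-\mu_0\mathbf 1\rVert_2\le\Lambda$ | $\mu_0k+\Lambda\sqrt k$ | at most $t^2$ |
| $\lVert\mu\rVert_q\le\Lambda$, $q>1$ | $\Lambda k^{1/q'}$ | $\min(p,t^{q'})$ |
| $\lVert\mu\rVert_1\le1$, $\mu_w\le c/p$, $c\ge1$ | $\min(1,ck/p)$ | $\min(p,ct)$ |
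| $\lVert\mu\rVert_1\le\Lambda$ | $\Lambda$ | $p$ |
| $\lVert\mu\rVert_1+\lVert\mu\rVert_2\le\Lambda$ | $\Lambda/(1+k^{-1/2})$ | $p$ for $t\ge2$ |

Multiplying a power of two by $2R(t)$, while staying at most $p$, multiplies $\varphi$ by more than $t$. Therefore, for integers $j\ge1$,
$$
R(t^j)\le(2R(t))^j. \tag{2}
$$

### 2.2 Rational families

A *circuit of width $d$* is a directed acyclic graph with one output gate. Every gate carries a set of indices $w$ and a vector $a_w\in\mathbb Q^d$ for each index. There are three kinds of gates.

* An input gate has one index and an explicit vector.
* A union gate takes the disjoint union of the indices of its two children.
* A product gate takes all pairs $(w,w')$ of indices of its two children. It computes $a_{(w,w')}$ by applying an explicit bilinear map to $a_w$ and $a_{w'}$.

Each index unfolds into a derivation tree. We let $n$ bound the size of these trees. An index is determined by its choices at union gates, so every gate has at most $2^n$ indices.

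**Definition 2.** *A family $(K_w)_{w\in W}$ is* rational of width $\sigma$ *if $W$ is the output index set of a fixed graph of this kind and the following holds. From any pair $x,x'$, one can compute in polynomial time input vectors, bilinear maps and a linear form, all of width $\sigma$, such that the form takes the value $K_w(x,x')$ at $a_w$ for every $w\in W$.*

The following families are rational.

* The products $\prod_{j\in w}k_j$ over all subsets $w$ of given kernels $k_j$, with $\sigma=1$.
* All expressions of bounded size built from given kernels by sums and products, with $\sigma=2$.
* The kernels $T(x,w)T(x',w)$, where $T$ is a weighted transducer and $w$ ranges over strings of bounded length. These include gappy $n$-gram and mismatch features (Cortes et al., 2004).
* The kernels $s(w\cdot x)\,s(w\cdot x')$ of all neurons with weights $w\in\{\pm1\}^\ell$, for Boolean inputs and any tabulated activation $s$.

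The algorithm accesses $\mathcal M$ through an oracle. Given a non-negative vector written as a list of values with multiplicities, the oracle returns a maximizer in the definition of $\|v\|_{\mathcal M}$ that is constant on each listed block. Such a maximizer exists by symmetry and convexity, and it is easy to compute for the regularizers in the table.

The input size includes $m$, $n$ and $\sigma$ in unary, the circuits, and the bit lengths of $\mathbf y$, $\lambda$ and the scale $\varphi(1)$. Circuit arithmetic is exact. Oracle answers and standard convex optimization routines are computed to polynomially many bits, and we suppress this rounding.

## 3 Form of the Solution

For the $L_2$ constraint, Cortes et al. (2009) showed that the optimal $\mu_w$ is an affine function of $v_w(\alpha)$. A similar description is available for every regularizer and can be found efficiently.

**Theorem 1.** *Let the base kernels form a rational family, let $\mathcal M$ be any regularizer, and let $\gamma,\delta\in(0,1/2)$. There is a randomized algorithm running in time polynomial in the input size, $1/\gamma$, $\log(1/\delta)$ and $R(m\sigma b/\gamma)$, with the following guarantee. With probability at least $1-\delta$, it returns a number $Z\in[\mathrm{OPT},(1+\gamma)\mathrm{OPT}]$, vectors $\alpha_j$, and non-decreasing step functions $g_j$, such that the weights*
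$$
\mu_w=\sum_j g_j(\alpha_j^\top\mathbf K_w\alpha_j),\qquad w\in W,
$$
*satisfy $\mu\in\mathcal M$ and $F(\mu)\le(1+\gamma)\mathrm{OPT}$.*

*On this event, for any new point $x$, the prediction $h_\mu(x)$ can be computed within $\gamma\sqrt{\kappa(x)F(\mu)}$, with probability at least $1-\delta$ and a time bound of the same form.*

The quantity $\sqrt{\kappa(x)F(\mu)}$ is the Cauchy-Schwarz bound on $|h_\mu(x)|$. For the $L_q$ constraint, the theorem gives a fully polynomial randomized approximation scheme, with exponent $O(q')$.

## 4 Sparsification analysis

A *list* for a gate is a subset of its indices, each with a multiplicity $\omega_w$ that is a power of two. We require the multiplicities to sum to the number of indices of the gate. A list for the output gate is thus again a family of $p$ kernels, most of them repeated. A tilde marks a quantity computed from the list, with multiplicities.

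### 4.1 Bound on level sets

Consider a circuit of width $d$. Let $\Delta=\lceil\sqrt{6d}\,\rceil$ and let $D\ge2$ be an integer. For $u,u'\in\mathbb R^d$ and $\tau,\tau'>0$, define
$$
N_u(\tau)=\#\{w:|u\cdot a_w|\ge\tau\},\qquad N_u^+(\tau)=\sum_{j\ge0}D^{-j}N_u(\tau/\Delta^j),
$$
$$
N_{u,u'}(\tau,\tau')=\#\{w:|u\cdot a_w|\ge\tau,\ |u'\cdot a_w|\ge\tau'\}.
$$
We cannot hope to preserve $N_u$ to relative accuracy, since that would decide whether a level set is empty. We instead allow an error proportional to the envelope $N_u^+$.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1/2)$. In time polynomial in $D$, $1/\epsilon$, $\log(1/\delta)$, $n$ and the description of the circuit, one can compute a list for the output gate such that, with probability at least $1-\delta$, for all $u,u',\tau,\tau'$,*
$$
|\tilde N_u^+(\tau)-N_u^+(\tau)|\le\epsilon N_u^+(\tau), \tag{3}
$$
$$
|\tilde N_{u,u'}(\tau,\tau')-N_{u,u'}(\tau,\tau')|\le\epsilon\min\{N_u^+(\tau),N_{u'}^+(\tau')\}. \tag{4}
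$$

*Proof.* Introduce the functions
$$
\psi_u(a)=\sum_{j\ge0}D^{-j}\,1\{|u\cdot a|\ge\Delta^{-j}\},\qquad \chi_{u,u'}(a)=1\{|u\cdot a|\ge1,\ |u'\cdot a|\ge1\}.
$$
Let $\mathcal F$ consist of all functions $\psi_u$ and $\psi_u+\chi_{u,u'}$. View a list as a measure on $\mathbb R^d$. Call $\nu'$ an *$\eta$-copy* of $\nu$ if $e^{-\eta}\nu(f)\le\nu'(f)\le e^\eta\nu(f)$ for all $f\in\mathcal F$. With $G$ the number of gates, set
$$
\epsilon_0=\frac{\epsilon}{16n(n+1)},\qquad H=4(d+1)(n+1)+\ln\frac{2G(n+1)}\delta,\qquad L=\Big\lceil\frac{DH}{2\epsilon_0^2}\Big\rceil .
$$

*One halving step.* Take a list $\nu$ and consider its entries of a given multiplicity $\omega$. By Lemma 2 (Appendix A), any set of entries has a *spanner*: a subset of at most $2d$ entries on which, for every $u$, the maximum of $|u\cdot a|$ is at least $1/\Delta$ times its maximum on the set.

Set aside a spanner of the entries of multiplicity $\omega$, then a spanner of the remaining ones, and so on, $L$ times. If the entries run out, do nothing. Otherwise pair the rest, leaving at most one unpaired. In each pair, independently, delete a uniformly random member and give the other multiplicity $2\omega$. The new list $\nu'$ has the same total multiplicity and at most $2dL+1$ entries of multiplicity $\omega$.

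Fix $\chi=\chi_{u,u'}$ and let $k$ be the number of paired entries at which it equals one. Then $\nu'(\chi)-\nu(\chi)$ is $\omega$ times a sum of at most $k$ independent uniform signs. The function $\chi$ is determined by four halfspaces. By Sauer's lemma, it has at most $2^{4(d+1)(n+1)}$ possible restrictions to the entries. Hoeffding's inequality and a union bound show that, except with probability $\delta/(G(n+1))$, for all $u,u'$,
$$
|\nu'(\chi)-\nu(\chi)|\le\omega\sqrt{2kH}\le\epsilon_0\,\omega k+\epsilon_0\,\omega L/D .
$$
If $k=0$, the difference is zero. If $k\ge1$, each of the $L$ disjoint spanners contains an entry with $|u\cdot a|\ge1/\Delta$. In both cases,
$$
|\nu'(\chi)-\nu(\chi)|\le\epsilon_0\Big(\nu\{|u\cdot a|\ge1\}+D^{-1}\nu\{|u\cdot a|\ge\Delta^{-1}\}\Big)\le\epsilon_0\,\nu(\psi_u).
$$
Apply the first of these inequalities with both vectors equal to $\Delta^ju$, multiply by $D^{-j}$, and sum over $j$. This gives $|\nu'(\psi_u)-\nu(\psi_u)|\le2\epsilon_0\nu(\psi_u)$. Every $f\in\mathcal F$ therefore changes by a relative amount at most $3\epsilon_0$, and $\nu'$ is a $4\epsilon_0$-copy of $\nu$.

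*Reducing a list.* Apply the step for $\omega=1,2,\dots,2^n$, in this order. The result is a $4(n+1)\epsilon_0$-copy with at most $(n+1)(2dL+1)$ entries.

*Traversing the circuit.* Process the gates in topological order. At a union gate, concatenate the lists of the children. At a product gate, form all pairs and multiply the multiplicities. In both cases, reduce the result. All halving steps succeed with probability at least $1-\delta$.

Suppose the children's lists are an $\eta_1$-copy and an $\eta_2$-copy of their true counting measures. Their concatenation is a $\max(\eta_1,\eta_2)$-copy of the union. At a product gate, fix one argument of the bilinear map. A function of $\mathcal F$ then becomes a function of $\mathcal F$ in the other argument. We can therefore replace the two measures one at a time, and the product list is an $(\eta_1+\eta_2)$-copy.

By induction, a gate whose derivation trees have size at most $n'$ receives a $4n'(n+1)\epsilon_0$-copy. The output list is thus an $\epsilon/4$-copy, and has relative error at most $\epsilon/3$ on $\mathcal F$. The function $\psi_{u/\tau}$ gives (3). For (4), write $\chi=(\psi+\chi)-\psi$ with $\chi=\chi_{u/\tau,u'/\tau'}$ and $\psi=\psi_{u/\tau}$. Since $\chi\le\psi$, the error is at most $\epsilon N_u^+(\tau)$. The other bound follows by symmetry.

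Every vector that occurs is computed by a tree of size at most $n$, so it has polynomial bit length. All lists have polynomial length, which gives the time bound. □

### 4.2 Bound on the norm

For $\mu\in\mathcal M$, let $\varphi_\mu(k)$ be the sum of its $k$ largest entries. Extend $\varphi_\mu$ to $[0,\infty)$ linearly between integers and as a constant beyond $p$. It is concave and non-decreasing, and it vanishes at $0$. Extend $\varphi$ by $\varphi=\max_\mu\varphi_\mu$. Then $\varphi$ is continuous and subadditive, $\varphi(z)/z$ is non-increasing, and $\varphi(z)=z\varphi(1)$ for $z\le1$.

For $v\in\mathbb R^p_+$ with $N(\tau)=\#\{w:v_w\ge\tau\}$, the rearrangement inequality gives
$$
\|v\|_{\mathcal M}=\max_{\mu\in\mathcal M}\int_0^\infty\varphi_\mu(N(\tau))\,d\tau. \tag{5}
$$

**Lemma 1.** *If $D\ge4tR(t)$, then $\varphi(z/D)\le\varphi(z)/t$ for all $z\in[0,p]$.*

*Proof.* Write $R=R(t)$. If $z\le4R$, then $\varphi(z/D)=z\varphi(1)/D\le\min(z,1)\varphi(1)/t\le\varphi(z)/t$. Otherwise let $k'$ be the largest power of two not exceeding $z$, and let $k=k'/(2R)$. Then $k\ge1$ is a power of two and $k\ge z/D$. By the definition of $R$, $\varphi(k)<\varphi(k')/t$. □

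For the rest of this section, set $t=\lceil2\Delta b/\epsilon\rceil$ and $D=4tR(t)$. The number $R(t)$ is found from the values of $\varphi$ at powers of two. Any larger $D$ would also work.

**Proposition 1.** *Let $v\in\mathbb R_+^p$ have counting function $N$, and let $T(\tau)=\sum_{j\ge1}D^{-j}N(\tau/\Delta^j)$. Then*
$$
\int_0^\infty\varphi(T(\tau))\,d\tau\le\epsilon\|v\|_{\mathcal M}. \tag{6}
$$
*If a list satisfies (4) and $v_w=|u\cdot a_w|$, then $\big|\|\tilde v\|_{\mathcal M}-\|v\|_{\mathcal M}\big|\le2\epsilon\|v\|_{\mathcal M}$.*

*Proof.* We have $\varphi(N(\tau))\le\min\{p\varphi(1),\|v\|_{\mathcal M}/\tau\}$, and $N(\tau)=0$ for $\tau>\|v\|_{\mathcal M}/\varphi(1)$. Hence $\int\varphi(N)\le(1+\ln p)\|v\|_{\mathcal M}\le b\|v\|_{\mathcal M}$. Subadditivity, Lemma 1 and a change of variable give
$$
\int\varphi(T)\le\sum_{j\ge1}(\Delta/t)^j\int\varphi(N)\le\epsilon\|v\|_{\mathcal M}.
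$$
Next, (4) with $u'=u$ and $\tau'=\tau$ gives $|\tilde N-N|\le\epsilon N+T$. By concavity and subadditivity of $\varphi_\mu$,
$$
(1-\epsilon)\varphi_\mu(N)-\varphi(T)\le\varphi_\mu(\tilde N)\le(1+\epsilon)\varphi_\mu(N)+\varphi(T).
$$
Integrate and use (5) and (6). □

As a special case, Proposition 1 approximates the $\ell_r$ norm of a weighted automaton over strings of a given length, for any fixed real $r\ge1$. Exact computation of such distances is polynomial for even $r$ and NP-hard for odd $r$ (Cortes et al., 2007).

To apply these results to kernels, stack the circuits of all pairs of sample points. We pad the width to $d=(m+1)^2\sigma$ to leave room for a test point. Every $v_w(\alpha)$ is then a non-negative linear form in $a_w$. We write $N_\alpha$, $N_\alpha^+$ and $N_{\alpha,\beta}$ for the corresponding counts. Proposition 1 gives
$$
(1-2\epsilon)Q(\alpha)\le\tilde Q(\alpha)\le(1+2\epsilon)Q(\alpha)\qquad\text{for all }\alpha. \tag{7}
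$$
By (1), the list determines the optimal value within a factor $1+O(\epsilon)$, for all labels at once.

### 4.3 Recovering the weights

A solution for the list assigns no weight to the other kernels. The next proposition, proved in Appendix B, produces weights on the whole family. We write $\tilde{\mathbf K}_\mu=\sum\omega_w\mu_w\mathbf K_w$, summed over the list.

**Proposition 2.** *Suppose the list satisfies (3) and (4). For any $\alpha$, one can compute in polynomial time a non-decreasing step function $g\ge0$ such that the weights $\mu_w=g(v_w(\alpha))$ satisfy:*

1. *$\mu\in\mathcal M$;*
2. *$|\beta^\top(\tilde{\mathbf K}_\mu-\mathbf K_\mu)\beta|\le2\epsilon\|v(\beta)\|_{\mathcal M}$ for all $\beta$;*
3. *$\alpha^\top\tilde{\mathbf K}_\mu\alpha\ge(1-4\epsilon)\|v(\alpha)\|_{\mathcal M}$.*

*For the same $\mu$, item 2 also holds for any other list that satisfies (4) on the sample enlarged by one point.*

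*Proof of Theorem 1.* We run Theorem 2 with $\epsilon=\gamma^2/(24m\rho)$, where $\rho=O(m^3)$ is the rounding factor below.

*Value and conditioning.* The oracle gives values and subgradients of $\tilde Q$. By (1) and (7), the ellipsoid method yields $Z\in[\mathrm{OPT},(1+\gamma)\mathrm{OPT}]$. It also computes an ellipsoid that approximates the unit ball of $\tilde Q^{1/2}$ within a factor $O(m^{3/2})$ (Grötschel et al., 1988, Section 4.6). After a linear change of the variable $\alpha$, we may therefore assume
$$
|\alpha|^2\le Q(\alpha)\le\rho|\alpha|^2 .
$$
In the new coordinates, let $\mathbf y$ represent the linear form of the labels. Let $\mathbf B_\mu$ and $\tilde{\mathbf B}_\mu$ represent the quadratic forms $\mathbf K_\mu+\lambda\mathbf I$ and $\tilde{\mathbf K}_\mu+\lambda\mathbf I$. Set
$$
\mathbf C=(1-\gamma)\,\mathbf y\mathbf y^\top/Z+(\gamma/m)\mathbf I .
$$
By (1), $\mathbf C\preceq\rho\mathbf I$.

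*A response to each matrix.* Let $\mathbf A\succeq0$ have trace one. Apply Proposition 2 to $\alpha=\mathbf A\mathbf y$ to obtain $\mu'$. Since $\mathbf A\succeq\alpha\alpha^\top/(\mathbf y^\top\mathbf A\mathbf y)$, item 3 and (1) give
$$
\langle\mathbf A,\tilde{\mathbf B}_{\mu'}\rangle\ge(1-4\epsilon)\frac{Q(\alpha)}{\mathbf y^\top\mathbf A\mathbf y}\ge(1-4\epsilon)\frac{\mathbf y^\top\mathbf A\mathbf y}{Z}.
$$
The resulting bound is trivial if $\mathbf y^\top\mathbf A\mathbf y=0$. Next choose $i$ with $A_{ii}\ge1/m$, and apply the proposition to $\alpha=\mathbf A\mathbf e_i$ to obtain $\mu''$. Since $Q(\alpha)\ge A_{ii}^2$, the same argument gives $\langle\mathbf A,\tilde{\mathbf B}_{\mu''}\rangle\ge(1-4\epsilon)/m$. Thus $\mu(\mathbf A)=(1-\gamma)\mu'+\gamma\mu''$ satisfies
$$
\langle\mathbf A,\ \tilde{\mathbf B}_{\mu(\mathbf A)}-(1-4\epsilon)\mathbf C\rangle\ge0. \tag{8}
$$

*Averaging.* Run online gradient descent over these matrices $\mathbf A$, taking the left side of (8), with the response held fixed, as the linear loss of each round. The domain has diameter at most $2$ and the gradients have Frobenius norm $O(\rho\sqrt m)$. The average regret after $J$ rounds is therefore $O(\rho\sqrt{m/J})$ (Zinkevich, 2003). This is at most $\epsilon\rho$ for some $J=O(m/\epsilon^2)$.

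Let $\mu\in\mathcal M$ be the average of the responses. It has the form stated in the theorem. All incurred losses are non-negative, so $\tilde{\mathbf B}_\mu\succeq(1-4\epsilon)\mathbf C-\epsilon\rho\mathbf I$. Item 2 is preserved by averaging, and hence
$$
\mathbf B_\mu\succeq\mathbf C-7\epsilon\rho\mathbf I\succeq(1-\gamma)\,\mathbf y\mathbf y^\top/Z+\frac\gamma{2m}\mathbf I. \tag{9}
$$
It follows that $F(\mu)\le Z/(1-\gamma)$.

*Prediction.* Given $x$, compute a new list for the $m+1$ points. Let $\mathbf k$ represent the linear form with coefficients $K_\mu(x_i,x)$, and write $\mathbf B=\mathbf B_\mu$, so that $h_\mu(x)=\mathbf k^\top\mathbf B^{-1}\mathbf y$. We return $\tilde{\mathbf k}^\top\tilde{\mathbf B}^{-1}\mathbf y$, computed from the new list.

By (9), $2\epsilon Q(\alpha)\le(\gamma/6)\,\alpha^\top\mathbf B\alpha$. Item 2 thus gives $(1-\gamma/6)\mathbf B\preceq\tilde{\mathbf B}\preceq(1+\gamma/6)\mathbf B$. Applying item 2 to the two vectors $(\alpha,\pm\theta)$ and subtracting gives
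$$
|(\tilde{\mathbf k}-\mathbf k)^\top\alpha|\le\inf_{\theta>0}\frac\epsilon\theta\Big(\sqrt{Q(\alpha)}+\theta\sqrt{\kappa(x)}\Big)^2=4\epsilon\sqrt{Q(\alpha)\kappa(x)}.
$$
Hence $\|\tilde{\mathbf k}-\mathbf k\|_{\mathbf B^{-1}}\le(\gamma/3)\sqrt{\kappa(x)}$. Positive semidefiniteness of the enlarged Gram matrix gives $\|\mathbf k\|_{\mathbf B^{-1}}\le\sqrt{\kappa(x)}$. The prediction error is therefore at most
$$
\frac{\gamma/3+\gamma/6}{1-\gamma/6}\sqrt{\kappa(x)F(\mu)}\le\gamma\sqrt{\kappa(x)F(\mu)}.
$$
Running the procedure with $\gamma/3$ in place of $\gamma$ completes the proof. □

## 5 Lower Bounds

In this section and in Theorem 5, $p$ ranges over powers of two, with one regularizer for each $p$ and an oracle that runs in polynomial time.

An instance of 1-in-3 satisfiability asks for an assignment that makes exactly one of the three literals of each clause true. We use the following non-uniform form of the exponential time hypothesis of Impagliazzo et al. (2001).

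**(ETH)** *There are constants $c_0,c_1>0$ such that, for all large $\ell$, Boolean circuits deciding 1-in-3 satisfiability with $\ell$ variables and at most $c_0\ell$ clauses have size at least $2^{c_1\ell}$.*

**Theorem 3.** *For every regularizer and every $t\ge1$, 1-in-3 satisfiability with $\ell\le\log_2R(t)$ variables and $c$ clauses reduces to computing a number in $[\mathrm{OPT},2\,\mathrm{OPT}]$, for a rational family with $\sigma=3$, $n=O(b)$ and $m=O(c^2t)$.*

*Consequently, assume ETH. If a randomized algorithm computes such a number with probability $2/3$ in time $\mathcal T$ whenever $m=O(b^2t)$, then $R(t)=O((bt\mathcal T)^{C})$, where $C$ depends only on the constants in ETH.*

*Proof.* Let $k,k'$ attain $R(t)$. For an assignment $z\in\{0,1\}^\ell$, let $r_j(z)\in\mathbb F_3$ be the number of true literals of clause $j$, minus one. This is an affine function of $z$, and it vanishes exactly when the clause is satisfied.

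The input points are affine forms $x$ in $z$ over $\mathbb F_3$. An index $w$ consists of an assignment $z$, then $\log_2k$ free bits, then enough padding bits to make $p$ indices. Define
$$
K_w(x,x')=\cos\tfrac{2\pi}3\big(x(z)-x'(z)\big)
$$
if the padding is zero, and $K_w=0$ otherwise. These kernels are positive definite symmetric. A counter modulo three shows that they form a rational family of width $3$.

The sample is the small-bias set of Alon et al. (1992). Let $m$ be the least power of $9$ with $m\ge6c^2t$, and let $\mathbb F$ be the field with $\sqrt m$ elements. For each $(\xi,\zeta)\in\mathbb F^2$, take the point
$$
x_{\xi,\zeta}(z)=\mathrm{Tr}\big(\xi P_z(\zeta)\big),\qquad P_z(\zeta)=\sum_{j=1}^cr_j(z)\zeta^{j-1},
$$
where $\mathrm{Tr}$ is the trace to $\mathbb F_3$. Take $\mathbf y=\mathbf 1$ and a rational $\lambda\in[\varphi(k)/2,\varphi(k)]$.

If some $z$ satisfies the instance, then $P_z=0$, and $k$ of the Gram matrices equal $\mathbf 1\mathbf 1^\top$. Hence $Q(\alpha)\ge\varphi(k)(\alpha^\top\mathbf 1)^2$, and (1) gives $\mathrm{OPT}\le1/\varphi(k)$.

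If no $z$ does, every $P_z$ has fewer than $c$ roots. Summing first over $\xi$ gives
$$
\Big|\sum_{\xi,\zeta}e^{2\pi i\,x_{\xi,\zeta}(z)/3}\Big|\le c\sqrt m .
$$
So $v(\mathbf 1)$ has at most $k2^\ell\le k'$ non-zero entries, each at most $c^2m$. Therefore $Q(\mathbf 1)\le\lambda m+c^2m\varphi(k')\le2c^2tm\varphi(k)$, and (1) gives $\mathrm{OPT}\ge3/\varphi(k)$. A number in $[\mathrm{OPT},2\,\mathrm{OPT}]$ distinguishes the two cases.

For the second claim, take $\ell=\log_2R(t)$. Amplifying the algorithm and fixing its random bits gives Boolean circuits of size $(bt\mathcal T)^{O(1)}$, where $\mathcal T$ includes reading the input. Under ETH this size is $\Omega(R(t)^{c_1})$. □

For $L_1$ and for the elastic net constraint of the table, $R(2)=p$. The reduction then shows that a factor-two approximation is NP-hard. For $L_q$, take $t=p^{1/q'}$, so that $R(t)=p$ and $m=O(b^2p^{1/q'})$. Under ETH the time must be $m^{\Omega(q')}$ for large $q'$. The exponent in Theorem 1 therefore has the right order.

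The dependence on the accuracy cannot in general be made logarithmic. In particular, the exact tensor kernel approach stops at integer values of $q'$. The proof is in Appendix C.

**Proposition 3.** *Fix a rational $q>1$ such that $q'$ is not an integer. For the $L_q$ constraint and rational families, computing $\mathrm{OPT}$ to relative accuracy $\gamma$, with $\gamma$ written in binary, is #P-hard even when $m=1$.*

## 6 Comparison with a Fixed Kernel

Normalize the base kernels so that $\kappa(x)\le1$ for all $x$. The hypothesis set of kernel learning is
$$
\mathcal H=\Big\{\sum_wf_w:\ \sum_w\|f_w\|_{K_w}^2/\mu_w\le1\text{ for some }\mu\in\mathcal M\Big\}.
$$
Its Rademacher complexity is $O(\sqrt{b/m})$ for every regularizer, as in the $L_1$ bound of Cortes et al. (2010). Indeed, for a random sign vector $\xi$ we have $\|v(\xi)\|_{\mathcal M}\le m\max_wv_w(\xi)/\operatorname{tr}\mathbf K_w$, and the maximum has expectation $O(b)$.

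Let $B(\epsilon)$ be the infimum of the numbers $B$ with the following property: some fixed kernel $K^*$ with $K^*(x,x)\le1$ approximates every $h\in\mathcal H$ uniformly within $\epsilon$ by a function of squared norm at most $B$. The usual norm-based bound for such a kernel asks for $O(B/\epsilon^2)$ examples, against $O(b/\epsilon^2)$ for kernel learning.

**Theorem 4.** *Let $\epsilon\in(0,1/2]$ and let $\mathcal M$ be any regularizer. All normalized base kernels satisfy $B(\epsilon)\le4b^3R(b^2/\epsilon^2)$. Some normalized base kernels satisfy $B(\epsilon)\ge\epsilon^2R(1/(4\epsilon^2))$.*

*Proof.* For the upper bound, let $t=b^2/\epsilon^2$, $R=R(t)$ and $D=4tR$. Rank the indices by decreasing $K_w(x,x)$, and let $A_i(x)$ contain those of rank in $[2^i,2^{i+1})$. There are at most $b$ such groups, and $K_w(x,x)\le1/\varphi(2^i)$ on $A_i(x)$. With $c_i=\varphi(2^i)/2^i$, the feature map
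$$
\Psi(x)=\big(\sqrt{c_i}\,K_w(x,\cdot)\,1\{w\in A_i(x)\}\big)_{i,w}
$$
satisfies $\|\Psi(x)\|^2\le b$.

Let $h=\sum_wf_w\in\mathcal H$, and let $j(w)$ be the rank of $w$ by decreasing $\|f_w\|$. By the Cauchy-Schwarz inequality, $\sum_{j(w)\le z}\|f_w\|\le\sqrt{\varphi(z)}$ for all $z\ge0$. Define
$$
f^*=\big(c_i^{-1/2}f_w\,1\{j(w)>2^i/D\}\big)_{i,w}.
$$
By Lemma 1,
$$
|h(x)-\langle f^*,\Psi(x)\rangle|\le\sum_i\sqrt{\varphi(2^i/D)/\varphi(2^i)}\le b/\sqrt t=\epsilon .
$$
If $j=j(w)>2^i/D$, then $\varphi(j)/j\le\varphi(2^i/D)\,D/2^i\le4Rc_i$. Hence $\|f_w\|^2\le\varphi(j)/j^2\le4Rc_i/j$. Summing over $j$ and $i$ gives $\|f^*\|^2\le4Rb^2$. Dividing $\Psi$ by $\sqrt b$ proves the upper bound.

For the lower bound, let $k,k'$ attain $R(t)$ for $t=1/(4\epsilon^2)$, and write $k'/k=2^\ell$. For each parity $\pi$ on $\{\pm1\}^\ell$, take $k$ copies of the kernel $\pi(x)\pi(x')/\varphi(k')$. Let all other kernels be zero. Then $\kappa=1$. Since $\varphi(k)/\varphi(k')\ge4\epsilon^2$, the set $\mathcal H$ contains $2\epsilon\pi$ for every $\pi$.

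Let $\Psi$ be a feature map of $K^*$. If $\langle f,\Psi\rangle$ is within $\epsilon$ of $2\epsilon\pi$, then $\langle f,\mathrm E[\pi\Psi]\rangle\ge\epsilon$ under the uniform distribution. Thus $\|\mathrm E[\pi\Psi]\|^2\ge\epsilon^2/B$. By Bessel's inequality these $2^\ell$ numbers sum to at most one, so $B\ge\epsilon^22^\ell$. □

Combining Theorems 1, 3 and 4 gives the classification.

**Theorem 5.** *Assume ETH. For any sequence of regularizers with polynomial-time oracles, the following are equivalent.*

1. *$R(t)$ is bounded by a polynomial in $t$ and $\log p$.*
2. *Kernel learning from rational families has a fully polynomial randomized approximation scheme, in the sense of Theorem 1.*
3. *$\mathrm{OPT}$ can be approximated within a factor of two in randomized polynomial time.*
4. *$B(\epsilon)$ is bounded by one polynomial in $1/\epsilon$ and $\log p$ for all normalized base kernels.*

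*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 3 gives $3\Rightarrow1$, the only step that uses ETH. Theorem 4 gives $1\Leftrightarrow4$. □

## 7 Conclusion

For rational families, the cost of learning a kernel is set by the selectivity of the regularizer. With $L_2$, or any fixed $L_q$ with $q>1$, exponentially many kernels can be weighted individually in polynomial time. Selectivity also limits what learning the kernel can gain. In the worst case and up to polynomials, the examples it saves over the best fixed kernel are paid for in computation.

We have not optimized the polynomials and make no claim of practical efficiency. Regularizers that are not permutation-invariant, such as hierarchical norms, lie outside the classification.

## A Construction of spanners

The following local search is in the style of Bhaskara et al. (2023).

**Lemma 2.** *Given a non-empty finite collection $P$ of vectors in $\mathbb Q^d$, one can find in polynomial time $S\subseteq P$ with $|S|\le2d$ such that $\max_{a\in P}|u\cdot a|\le\sqrt{6d}\,\max_{a\in S}|u\cdot a|$ for all $u$.*

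*Proof.* The case where all vectors vanish is trivial. Otherwise work in the span of $P$. Start with a multiset $S$ of $2d$ members that contains a basis, and let $\mathbf G=\sum_{a\in S}aa^\top$.

If some $a\in P$ has $a^\top\mathbf G^{-1}a>3$, add it to $S$. This multiplies $\det\mathbf G$ by more than $4$. For the updated matrix, the $2d+1$ numbers $a^\top\mathbf G^{-1}a$, $a\in S$, sum to at most $d$, so one is below $1/2$. Removing that member multiplies the determinant by more than $1/2$.

Each exchange thus doubles the determinant, whose logarithm is polynomially bounded in absolute value. The search therefore stops after polynomially many exchanges. At that point every $a\in P$ satisfies
$$
(u\cdot a)^2\le(a^\top\mathbf G^{-1}a)(u^\top\mathbf Gu)\le6d\max_{a'\in S}(u\cdot a')^2.\qquad\square
$$

## B Proof of Proposition 2

Let $U=\tilde N^+_\alpha/(1-\epsilon)$. It can be computed from the list, since the defining series is eventually geometric. By (3), $U\ge N_\alpha^+\ge N_\alpha$. Let $s_1>\dots>s_r$ be the positive values of $\tilde v(\alpha)$, and put $s_0=\infty$ and $U(s_0)=0$.

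For an integer $k\ge1$, we first define an approximate selector of the $k$ largest values. If $U(s_r)\le k$, set $s=s'=s_r$ and $\theta=0$. Otherwise choose consecutive thresholds $s=s_i$ and $s'=s_{i+1}$ with $U(s)\le k<U(s')$, and choose $\theta\in[0,1)$ with $(1-\theta)U(s)+\theta U(s')=k$. In both cases let
$$
g_k(z)=(1-\theta)\,1\{z\ge s\}+\theta\,1\{z\ge s'\}.
$$
Call the oracle on $\tilde v(\alpha)$ to obtain a maximizer $\mu^\circ$. From its decreasing rearrangement we read off polynomially many $c_i\ge0$ and integers $k_i$ such that $\varphi_{\mu^\circ}(z)=\sum_ic_i\min(k_i,z)$. Set $g=\sum_ic_ig_{k_i}$.

*Item 1.* The vector $(g_k(v_w(\alpha)))_w$ has entries in $[0,1]$, and their sum is at most $(1-\theta)U(s)+\theta U(s')\le k$. Hence any $z$ entries of $\mu$ sum to at most $\varphi_{\mu^\circ}(z)$. That is, $\mu$ is weakly majorized by $\mu^\circ$. It is then dominated coordinatewise by a convex combination of permutations of $\mu^\circ$ (Marshall & Olkin, 1979), so $\mu\in\mathcal M$.

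*Item 2.* We have
$$
\sum_wg_k(v_w(\alpha))\,v_w(\beta)=\int_0^\infty\big[(1-\theta)N_{\alpha,\beta}(s,\tau)+\theta N_{\alpha,\beta}(s',\tau)\big]\,d\tau, \tag{10}
$$
and the same identity holds for any list. If the list satisfies (4), the two integrands differ by at most
$$
\epsilon(1-\theta)\min\{U(s),N^+_\beta(\tau)\}+\epsilon\theta\min\{U(s'),N_\beta^+(\tau)\}\le\epsilon\min\{k,N_\beta^+(\tau)\}.
$$
Summing with the coefficients $c_i$ bounds the total error by $\epsilon\int\varphi_{\mu^\circ}(N^+_\beta)$. By (5) and (6), this is at most $\epsilon(1+\epsilon)\|v(\beta)\|_{\mathcal M}$. The argument uses only (4) and $U\ge N_\alpha^+$, so it also applies to another list on an enlarged sample.

*Item 3.* Let $\tilde T=\tilde N_\alpha^+-\tilde N_\alpha$, a non-increasing function. Let $I_k(\tau)$ be the integrand of (10) for the list, with $\beta=\alpha$. If $U(s_r)\le k$, or if $\tau>s'$, then $I_k(\tau)=\tilde N_\alpha(\tau)$. In the remaining case,
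$$
I_k(\tau)=(1-\theta)\tilde N_\alpha(s)+\theta\tilde N_\alpha(s')\ge(1-\epsilon)k-\tilde T(\tau).
$$
Since $I_k\ge0$, in all cases
$$
I_k(\tau)\ge(1-\epsilon)\min\{k,\tilde N_\alpha(\tau)\}-\min\{k,\tilde T(\tau)\}.
$$
Sum with the coefficients $c_i$ and integrate. The first term gives $(1-\epsilon)\|\tilde v(\alpha)\|_{\mathcal M}$, by the choice of $\mu^\circ$. The second is at most $\epsilon\|\tilde v(\alpha)\|_{\mathcal M}$, by (6) applied to $\tilde v(\alpha)$. Proposition 1 then gives
$$
\alpha^\top\tilde{\mathbf K}_\mu\alpha\ge(1-2\epsilon)\|\tilde v(\alpha)\|_{\mathcal M}\ge(1-4\epsilon)\|v(\alpha)\|_{\mathcal M}.\qquad\square
$$

## C Proof of Proposition 3

Let $r=2q'$, which is not an even integer. We reduce from the #P-hard problem of counting the vectors $w\in\{0,1\}^\ell$ with $a\cdot w=\tau$, for integer $a$ and $\tau$. Let $N$ be their number.

For rational $\eta$ and $s$, take one training point whose feature for index $w$ is $a\cdot w-\tau+\eta s$. The associated rank-one kernels form a rational family of constant width. With $y=\lambda=\Lambda=1$,
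$$
\mathrm{OPT}=\frac1{1+G(s)^{1/q'}},\qquad G(s)=\sum_w|a\cdot w-\tau+\eta s|^r .
$$
So polynomially many bits of $\mathrm{OPT}$ give polynomially many bits of $G(s)$.

Let $j=\lfloor r\rfloor+1$ and $\partial f=\sum_{i=0}^j(-1)^i\binom ji f(s_0+i)$, where $s_0=-1$ if $r$ is an odd integer and $s_0=1$ otherwise. The constant $c=\partial|\cdot|^r$ is non-zero. In the first case it equals $2$, because $\partial$ annihilates $s^r$ and the two functions differ only at the node $-1$. In the second case the $j$-th derivative of $s^r$ has no zero on $(0,\infty)$.

That derivative is bounded on $|s|\ge1/2$, since $j>r$. For small $\eta>0$ we therefore have
$$
\partial G=cN\eta^r+O(2^\ell\eta^j).
$$
Taking $\eta=2^{-C\ell}$, with $C$ a large constant depending on $r$, determines $N$. □
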